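# THE OPTIMAL SMOOTHNESS OF FAIR SCHEDULING ON A SLIGHTLY FASTER MACHINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning-augmented algorithm should degrade slowly as its predictions get worse. We determine how slow this degradation can be for online max-stretch scheduling, when job sizes are predicted with multiplicative error $\eta$ and the machine has speed $1+\epsilon$. Earlier guarantees are polynomial in $\eta$, or grow with the number of jobs or the job size ratio. If $\eta$ is known, we show that the optimal competitive ratio is $(2+o(1))\frac{\ln\eta}{\epsilon}$. If $\eta$ is unknown, a ratio of $O(\log\eta\cdot(\log\log\eta)^c)$ is achievable by a randomized algorithm exactly when $c>1$, and by a deterministic algorithm exactly when $c>2$. These thresholds are the same for every fixed $\epsilon>0$. Our algorithm, Audited-SETF, spends its extra speed searching for overestimated jobs. It retains $O(n/\epsilon)$ robustness on $n$ jobs and needs no information about the extreme job sizes.

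## 1 INTRODUCTION

Schedulers rarely know job sizes, but they often have estimates. The learning-augmented framework asks for guarantees that depend on the quality of these estimates, preferably from an algorithm that is not told that quality.

The *stretch* of a job is its response time divided by its size. The largest stretch in a schedule, the *max-stretch*, is a standard measure of fairness. It is sensitive to prediction errors, because one small job mistaken for a large one can determine the whole objective.

Zhao et al. (2025) introduced max-stretch scheduling with predictions. Their algorithm $\mathsf{RG}^+$ is $(1+\epsilon)$-speed $O(\min\{\eta^3\sqrt P,\frac n\epsilon\})$-competitive, where $n$ is the number of jobs and $P$ is the ratio of the largest job size to the smallest. It spends all its extra speed on Round Robin ($\mathsf{RR}$), which caps the damage from bad predictions but leaves the dependence on $\eta$ unchanged. We ask: *what is the best dependence on the prediction error that the same extra speed can buy?* We first fix some terms.

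**Prediction error.** Job $J_j$ has size $p_j^*$ and prediction $p_j$. The error is $\eta=\max_j\max\{p_j/p_j^*,\,p_j^*/p_j\}$. An algorithm is *error-oblivious* if it is given no information about $\eta$.

**Competitive framework and resource augmentation.** Let $S^*$ be the optimal offline max-stretch at unit speed. An algorithm is $s$-speed $f(\eta)$-competitive if, at speed $s$, its max-stretch is at most $f(\eta)\cdot S^*$ on every instance. For a randomized algorithm, the instance is fixed in advance and we take the expected max-stretch. We call $f$ the *smoothness* and $f(1)$ the *consistency*. A bound that does not involve $\eta$ is a *robustness* bound. Throughout, $\log x$ means $\max\{1,\log_2x\}$.

### CONTRIBUTIONS

1. **A sharp bound for known error:** If $\eta$ is given, the optimal ratio is $(2+o(1))\frac{\ln\eta}{\epsilon}$ as $\eta\to\infty$, with or without randomization (Theorem 3.4).

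2. **A criterion for randomized smoothness:** For nondecreasing $g\ge1$, an error-oblivious randomized algorithm can have smoothness $O(\log\eta\cdot g(\lfloor\log\log\eta\rfloor))$ if and only if $\sum_k1/g(k)<\infty$ (Theorems 4.4 and 5.1).

3. **The price of determinism:** For every such $g$ with a convergent sum, an error-oblivious deterministic algorithm achieves the same bound with $g^2$ in place of $g$. None achieves $O(\log\eta\cdot(\log\log\eta)^2)$ at any constant speed (Theorems 4.4 and 5.2).

For every fixed $\epsilon>0$, these results give the following thresholds.

| Algorithms at speed $1+\epsilon$ | $O(\log\eta\cdot(\log\log\eta)^c)$ is achievable exactly when |
|---|---|
| Told $\eta$ | $c\ge0$ |
| Error-oblivious, randomized | $c>1$ |
| Error-oblivious, deterministic | $c>2$ |

Our algorithms extend Shortest Elapsed Time First (SETF). Learning the error from processed jobs is the idea behind the algorithm DL of Azar et al. (2022a) for total response time. DL handles only underestimates, and its authors point out the obstacle: a scheduler may never run the jobs that are overestimated. We address this by searching for those jobs deliberately.

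## 2 PRELIMINARIES

**Problem definition.** There is one machine and a finite set of jobs. Job $J_j$ and its prediction appear at time $r_j\ge0$, and its size is revealed at its completion time $C_j$. Preemption and processor sharing are free. The objective is to minimize $\max_jS_j$, where $S_j=(C_j-r_j)/p_j^*$.

**Splitting the machine.** As in the time sharing of Purohit et al. (2018) and Zhao et al. (2025), we divide the speed among *components*, here countably many. Each component keeps its own *count* of the work it has given each job. It regards $J_j$ as finished only when this count reaches $p_j^*$.

This can be done online. Before the real completion of $J_j$, no count has reached $p_j^*$. Afterwards $p_j^*$ is known, and further work on $J_j$ is simulated by idling. A job really completes no later than it finishes in any component.

**Related work.** At unit speed, even clairvoyant deterministic algorithms have ratio $\Omega(P^{1/3})$ (Bender et al., 1998), so they need extra speed for a bound in $\eta$ alone. At speed $1+\epsilon$, Shortest Job First is $O(1/\epsilon)$-competitive (Bansal and Pruhs, 2003). Chekuri and Moseley (2009) extend this to arbitrary slacks. Using predictions as slacks in their theorem gives $O(\eta^2/\epsilon)$, the best earlier bound we know that is independent of $n$ and $P$.

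Without predictions, SETF at speed $1+\epsilon$ has a constant ratio for total response time (Kalyanasundaram and Pruhs, 2000). For total stretch and its norms, its ratio is polylogarithmic in $P$ (Bansal et al., 2004; Bansal and Pruhs, 2003). Our busy-interval analysis follows this line of work. Our lower bounds borrow geometric job sizes from Bansal et al. (2004) and streams of small jobs from Bender et al. (1998).

With size predictions at unit speed, Azar et al. (2021; 2022a) study total response time. For that objective, an optimal error-oblivious ratio, linear in the distortion, is now known (Gupta et al., 2026). Ignorance of the error thus costs only a constant factor there, whereas here it costs an unbounded one. Azar et al. (2022b) give a ratio polynomial in the error for mean stretch. Scully et al. (2022) study priorities based on estimates and elapsed time in stochastic queues.

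## 3 SCHEDULING WITH A KNOWN ERROR

We begin with two tools that settle the case of known $\eta$ and are used again later. Proofs are in Appendix A. The first bounds the cost of giving $y$ units of work to jobs that may be much larger than $y$.

**Lemma 3.1** (Volume Bound). *Let $y>0$ and $Q\ge1$. If the jobs in a set $X$ are released within an interval of length $L$ and have sizes at most $Qy$, then*
$$\sum_{J_j\in X}\min\{p_j^*,y\}\le L+S^*y\,(1+\ln Q).$$

**Definition 3.2** (Offset-SETF). Each released job has an *offset* $\beta_j(t)>0$, a nonincreasing right-continuous step function with finitely many steps. Its *rank* is $x_j(t)+\beta_j(t)$, where $x_j(t)$ is the work it has received. Offset-SETF shares its speed equally among the released unfinished jobs of smallest rank.

**Lemma 3.3** (Completion Times). *Run Offset-SETF at speed $1+\epsilon$. Suppose that $\theta\ge1$ and $W\ge0$ satisfy the following for every job $J_i$:*

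1. *$\beta_i(t)\ge p_i/\theta$ at all times;*
2. *if $\beta_i$ drops at a time $t>r_i$, then $t-r_i\le W\beta_i(t)$.*

*If $\beta_j(t_0)\le\gamma p_j^*$ for some $t_0\ge r_j$, then*
$$C_j\le t_0+\frac{(1+\gamma)\,p_j^*}{\epsilon}\,\big(W+S^*(1+\ln(\theta\eta))\big).$$

**Theorem 3.4** (The Optimal Ratio for Known Error). *Fix $\epsilon>0$. Offset-SETF with $\beta_j=p_j/(\eta\log\eta)$ is $(1+\epsilon)$-speed $O(\frac{\log\eta}{\epsilon})$-competitive. As $\eta\to\infty$, its ratio is at most $(2+o(1))\frac{\ln\eta}{\epsilon}$. Every randomized $(1+\epsilon)$-speed algorithm that is told $\eta$ has ratio at least $(2-o(1))\frac{\ln\eta}{\epsilon}$.*

*Remark* 3.5. If no job is overestimated, the offsets $\beta_j=p_j$ give the ratio $2(1+\ln\eta)/\epsilon$ without knowledge of $\eta$, by Lemma 3.3. The difficulty in the next section therefore arises only when overestimates are possible.

## 4 SCHEDULING WITH AN UNKNOWN ERROR

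We now remove the knowledge of $\eta$. Let $\theta_k=2^{2^k}$, so that $\theta_k=\theta_{k-1}^2$. We outline the ideas and then give the algorithm. Proofs are in Appendix B.

### 4.1 ALGORITHM OVERVIEW

We would like to run Offset-SETF for every guess $\theta_k$ of the error. However, each copy needs speed greater than 1. We therefore run one copy and give each guess a slow *auditor*, with speed about $\sigma\approx\epsilon/g(k)$. Auditor $k$ only has to finish *one* badly overestimated job. This proves that $\eta$ is large enough to justify the guess $\theta_k$.

To look for a job of size $y$, the auditor gives $y$ units of work to each candidate. If it falls behind, then many candidates, say $M$, have arrived at a rate of at least $\sigma/y$. Once $M$ exceeds roughly $S^*\log\eta$, Lemma 3.1 forces half of them to have size at most $4y/\sigma$. Any of these serves as the proof.

A deterministic auditor tries all $M$ candidates, which takes time about $My/\sigma^2$. A randomized auditor tries a small sample and stays within time about $My/\sigma$. This is the source of the factors $g^2$ and $g$. Since $S^*\log\eta$ is unknown, $M$ is found by doubling.

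Finally, adopting a new guess could move a large backlog of old jobs ahead of a new small job. The auditor's earlier silence prevents this. It certifies that long-waiting candidates are not very small, so their offsets can stay high.

### 4.2 AUDITORS

Fix $k\ge3$ and $\sigma\in(0,1]$ such that $R=4/\sigma$ is at most $\theta_{k-2}$. A *depth* is a number $y=2^i$ with $i\in\mathbb Z$.

**Definition 4.1** (Demands and Clusters). The *demand* of $J_j$ at depth $y$ is
$$d_j(y)=\begin{cases}\min\{y,\ p_j/\theta_{k-1}\}&\text{if }p_j\le\theta_ky,\\0&\text{otherwise.}\end{cases}$$
For $M\ge1$, an *$(M,y)$-cluster* is a set of released jobs, finished or not, with the following properties. Their release times lie in an interval of length $My/\sigma$. Their demands at depth $y$ are positive, and the sum of these demands lies in $[My,2My]$.

Demands are nondecreasing in $y$. Clusters depend only on release times and predictions.

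Auditor $k$ has two components, each of speed $\sigma$.

**The sweeper.** A released job is *$y$-pending* if the sweeper's count on it is below $d_j(y)$. The sweeper takes the smallest depth $y$ that has a $y$-pending job, and works on the earliest such job. It idles if there is none.

**The tester.** A *test* of an $(M,y)$-cluster selects some of its jobs and brings the tester's count on each selected job $J_j$ up to $Rd_j(y)$. There are two versions.

| Version | Selected jobs | Initial $M$ | $\kappa$ |
|---|---|---|---|
| Deterministic | the whole cluster | $1$ | $2R$ |
| Randomized | $k+2$ independent draws, with probabilities proportional to $d_j(y)$ | $(k+2)R$ | $1$ |

In both versions a test needs at most $\kappa My$ work. We pad it with idle time so that it lasts exactly $\kappa My/\sigma$.

The tester keeps a counter $M$. If an $(M,y)$-cluster exists for some $y$, it tests one with the smallest $y$, chosen by a fixed rule from the release times and predictions. Otherwise it idles. It abandons a test exactly when a release creates an $(M,y')$-cluster with $y'<y$. When a test runs to its end without an alarm, it doubles $M$.

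**The alarm.** As soon as the sweeper's or the tester's count on some job reaches that job's size, the auditor raises an *alarm* and stops. Let $T_k$ be the time of the alarm, with $T_k=\infty$ if there is none. Let $M_k$ be the last value of the counter. It is finite, because an $(M,y)$-cluster has at least $M$ jobs. Define
$$W_k=10\kappa M_k/\sigma.$$
The value $W_k$ is known at time $T_k$.

**Lemma 4.2** (Alarms Are Sound and Timely). *If $T_k<\infty$, then $\eta\ge\theta_{k-2}$. If $\theta_{k-1}\le p_j/p_j^*\le\theta_k$, then $T_k\le r_j+W_k\,p_j^*$.*

**Lemma 4.3** (Bound on the Counter). *Let $D_k=S^*(1+\ln(\eta\theta_k))$, and let $\overline M_k$ be the larger of $8D_k$ and the initial value of $M$. In the deterministic version, $M_k\le\overline M_k$. In the randomized version, $\mathbb E\big[(M_k/\overline M_k-1)_+\big]\le2^{-k}$.*

### 4.3 AUDITED-SETF

Let $0<\epsilon\le1$; any further speed can be left unused. Let $g:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing with $\sum_k1/g(k)<\infty$. Replacing $g(k)$ by $\min\{g(k),k^2\}$ preserves these properties and only strengthens our bounds, so we assume $g(k)\le k^2$. Put
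$$Z=\sum_{k\ge1}\frac1{g(k)},\qquad \sigma_k=\frac{\epsilon}{6Z\,g(k-2)},\qquad R_k=\frac4{\sigma_k}\qquad(k\ge3).$$
Let $k_0\ge2$ be the least integer such that $R_k\le\theta_{k-2}$ for all $k>k_0$.

---

**Algorithm 1:** Audited-SETF

**Data:** $\epsilon$, $g$, and the prediction of each job at its release

Run the following in parallel.

1. For each $k>k_0$, auditor $k$ with $\sigma=\sigma_k$.
2. Offset-SETF at speed $1+\epsilon/3$, with offsets
$$\beta_j(t)=\min\left\{\frac{p_j}{\theta_{k_0}},\ \min_{k:\,T_k\le t}\ \max\Big\{\frac{p_j}{\theta_k},\ \frac{T_k-r_j}{W_k}\Big\}\right\}.$$
3. $\mathsf{RR}$ at speed $\epsilon/3$.

---

The auditors use speed at most $2\sum_{k\ge3}\sigma_k=\epsilon/3$, so the total is at most $1+\epsilon$. Line 3 is the $\mathsf{RR}$-augmentation of Zhao et al. (2025) and is used only for robustness.

**Theorem 4.4** (Smoothness of Audited-SETF). *Let $K=\lfloor\log\log\eta\rfloor$. At speed $1+\epsilon$, Audited-SETF has competitive ratio*

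- *$O(\epsilon^{-3}\cdot\log\eta\cdot g(K))$ with randomized testers;*
- *$O(\epsilon^{-3}\cdot\log\eta\cdot g(K)^2)$ with deterministic testers.*

*The hidden constants depend only on $g$.*

*Remark* 4.5. Both versions are $O(\epsilon^{-1}\log\frac1\epsilon)$-consistent and $\frac{3n}{\epsilon}$-robust. Taking $g(k)=k^{1+\delta}$ for small $\delta>0$ gives the error-oblivious upper bounds in the table of Section 1.

## 5 LOWER BOUNDS ON SMOOTHNESS

Both bounds in this section hold at every constant speed. Proofs are in Appendix C. The first reflects the fact that an error-oblivious algorithm must reserve some speed for every possible magnitude of overestimation. Its summability condition plays the role of Kraft's inequality in unbounded search (Bentley and Yao, 1976).

**Theorem 5.1** (Randomized Lower Bound). *Let $f$ be nondecreasing. If an error-oblivious randomized algorithm is $s$-speed $f(\eta)$-competitive, then*
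$$\sum_{i\ge1}\frac1{f(4^i)}\le18s.$$
*In particular, for nondecreasing $g\ge1$, smoothness $O(\log\eta\cdot g(\lfloor\log\log\eta\rfloor))$ requires $\sum_k1/g(k)<\infty$. This holds even if all jobs are released at time $0$.*

For the second bound, the adversary releases many streams whose jobs all look huge. Some stream receives at most a $1/b$ share of the machine, and the adversary makes most of its jobs small. This costs the algorithm a factor $b$ twice. The least served job in the stream progresses $b$ times too slowly. Moreover, only a $1/b$ fraction of the stream has been processed enough that it must stay huge, which lowers the optimum by another factor $b$.

**Theorem 5.2** (Deterministic Lower Bound). *For every $s\ge1$, no error-oblivious deterministic algorithm is $s$-speed $O(\log\eta\cdot(\log\log\eta)^2)$-competitive.*

## 6 CONCLUSION

With any fixed amount of extra speed, the competitive ratio for max-stretch is nearly logarithmic in the prediction error and independent of $n$ and $P$. Not knowing the error costs a factor $(\log\log\eta)^{1+o(1)}$ with randomization and $(\log\log\eta)^{2+o(1)}$ without it.

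Some finer questions remain. With $g(k)=k(\log k)^{1+\delta}$, our deterministic bounds still differ by a factor $(\log\log\log\eta)^{2+2\delta}$, and we have no exact series criterion in that case. We have not shown that the factor $\epsilon^{-3}$ is necessary. Finally, Audited-SETF uses unrestricted processor sharing, and we give no bounds on its running time or number of preemptions.

## A MISSING PROOFS FOR SECTION 3

*Proof for Lemma 3.1.* Let $V(q)$ be the total size of the jobs in $X$ of size at most $q$. The optimal schedule runs all of them within an interval of length $L+S^*q$, so $V(q)\le L+S^*q$. For $0<p\le Qy$, direct integration gives
$$\min\{p,y\}=\frac pQ+\int_y^{Qy}p\cdot\mathbf 1[p\le q]\,\frac y{q^2}\,dq.$$
Summing over $X$, we obtain
$$\sum_{J_j\in X}\min\{p_j^*,y\}=\frac{V(Qy)}Q+\int_y^{Qy}V(q)\,\frac y{q^2}\,dq\le\frac LQ+S^*y+L\Big(1-\frac1Q\Big)+S^*y\ln Q.\qquad\square$$

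*Proof for Lemma 3.3.* Assume $C_j>t_0$, and let $y=(1+\gamma)p_j^*$. Call a time *clear* if no released unfinished job has rank below $y$. Negative times are clear. No time in $[t_0,C_j)$ is clear, because $J_j$ has rank below $y$ there.

Let $a$ be the supremum of the clear times before $t_0$. Throughout $(a,C_j)$, the machine works on jobs of rank below $y$. Consider a job $J_i$ processed at a time $t$ in this interval. Since $\beta_i(t)<y$, condition 1 gives $p_i^*\le\eta p_i\le\theta\eta y$. Also, $J_i$ receives at most $\min\{p_i^*,y\}$ work during the interval.

We claim that $r_i\ge a-Wy$. Suppose $r_i<a$, and take a clear time $t'\in(r_i,a]$. The rank of $J_i$ is at least $y$ at $t'$ and below $y$ at $t$, so its offset dropped in $(t',t]$. At the last such drop it took the value $\beta_i(t)<y$. Condition 2 then gives $t'-r_i\le Wy$. The claim follows because $t'$ can be taken arbitrarily close to $a$.

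Apply Lemma 3.1 to the jobs processed in $(a,C_j)$, with $Q=\theta\eta$:
$$(1+\epsilon)(C_j-a)\le(C_j-a+Wy)+S^*y\,(1+\ln(\theta\eta)).$$
Rearranging and using $a\le t_0$ completes the proof. $\square$

*Proof for Theorem 3.4.* **Upper bound.** Apply Lemma 3.3 with $\theta=\eta\log\eta$, $W=0$, $t_0=r_j$ and $\gamma=1/\log\eta$. The competitive ratio is at most
$$\frac1\epsilon\Big(1+\frac1{\log\eta}\Big)\big(1+2\ln\eta+\ln\log\eta\big).$$

**Lower bound.** For large $\eta$, set
$$v=\lceil\ln\eta\rceil,\qquad L=v+\lceil2v^2/\epsilon\rceil,\qquad H=\lfloor v\ln(\eta^2/L)\rfloor.$$
Then $H\le2v^2$ and $H=(2-o(1))\,v\ln\eta$.

At time $0$, release $v+H$ jobs with prediction $\eta$. Assign them the following sizes in uniformly random order: $v$ *unit* jobs of size $1$, and $H$ *large* jobs of sizes $L(1+1/v)^i$ for $1\le i\le H$. At each of the times $v,\ v+\frac1v,\ \dots,\ L-\frac1v$, release one exactly predicted *stream* job of size $1/v$. The large sizes are at most $Le^{H/v}\le\eta^2$, so the error is exactly $\eta$.

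Offline, run the unit jobs first, then the stream jobs as they arrive, then the large jobs in increasing order of size. The $i$-th large job completes at time
$$L\sum_{u=0}^i(1+1/v)^u\le(v+1)\,L(1+1/v)^i.$$
Hence $S^*\le v+1$.

Fix a deterministic algorithm, which we may assume completes every job. List the $v+H$ initial jobs in the order in which they reach one unit of work, breaking ties by index. The next job in the list is determined by the sizes of those already listed. The sizes therefore appear in uniformly random order. If $B$ is the number of large jobs listed before the last unit job, then $\mathbb E[B]=Hv/(v+1)$.

Let $A$ be the algorithm's max-stretch. We show that $A\ge B/(\epsilon+1/v)$. This is immediate if $A\ge L$, since $L\ge H/\epsilon$. Suppose $A<L$. By time $A$, all unit jobs are complete, so $B$ large jobs have each received one unit. All stream jobs released by time $A-A/v$ are also complete, and their total size is at least $A-A/v-v$. Thus
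$$(1+\epsilon)A\ge v+B+(A-A/v-v),$$
which gives the claim. It follows that
$$\mathbb E\Big[\frac A{S^*}\Big]\ge\frac{Hv}{(v+1)^2(\epsilon+1/v)}=(2-o(1))\frac{\ln\eta}\epsilon.$$
Averaging over the random choices of a randomized algorithm gives the same bound on some fixed instance. $\square$

## B MISSING PROOFS FOR SECTION 4

*Proof for Lemma 4.2.* Neither the sweeper's count nor the tester's count on a job $J_i$ ever exceeds $Rp_i/\theta_{k-1}\le p_i/\theta_{k-2}$. An alarm on $J_i$ therefore implies $p_i/p_i^*\ge\theta_{k-2}$. This proves the first statement.

For the second, let $y$ be the depth with $p_j^*\le y<2p_j^*$. The hypothesis gives $d_j(y)\ge p_j^*$, so $J_j$ is $y$-pending from its release until the alarm. Put $t_1=r_j+M_ky/\sigma$. Since $t_1\le r_j+W_kp_j^*$, we may assume $T_k>t_1$.

Let $a\le r_j$ be the earliest time such that some job is $y$-pending at every time in $[a,t_1]$. A job is $y$-pending only during an interval that starts at its release. Hence every job that is $y$-pending during $[a,t_1]$ was released at or after $a$. Since demands are nondecreasing in the depth, the sweeper works on $y$-pending jobs throughout $[a,t_1]$.

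Fix $M$ with $1\le M\le M_k$. During $[a,a+My/\sigma]\subseteq[a,t_1]$, the sweeper does $My$ work, and at most $d_i(y)$ of it goes to any job $J_i$. The jobs released in this interval thus have total demand at least $My$. A minimal subset with total demand at least $My$ has total demand at most $(M+1)y\le2My$. It is therefore an $(M,y)$-cluster, and it is available by time $t_1$.

Consequently, from $t_1$ until the alarm, the tester is always running a test of depth at most $y$. For a fixed value of $M$, successive tests have strictly decreasing depths. Those of depth at most $y$ therefore last at most $2\kappa My/\sigma$ in total. The values taken by the counter sum to at most $2M_k$. We conclude that
$$T_k\le t_1+\frac{4\kappa M_ky}\sigma\le r_j+\frac{5\kappa M_ky}\sigma\le r_j+W_kp_j^*.\qquad\square$$

*Proof for Lemma 4.3.* Consider an $(M,y)$-cluster with $M\ge4D_k$. Call a member $J_i$ a *witness* if $p_i^*\le Rd_i(y)$. A test that selects a witness cannot run to its end without an alarm.

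Let $X$ be the set of members that are not witnesses. Each $J_i\in X$ satisfies $Rd_i(y)\le\min\{p_i^*,Ry\}$. Its demand is positive, so $p_i^*\le\eta\theta_ky\le\eta\theta_k\cdot Ry$. Apply Lemma 3.1 with $Ry$ in place of $y$, with $Q=\eta\theta_k$, and with $L=My/\sigma=RMy/4$:
$$R\sum_{J_i\in X}d_i(y)\le\frac{RMy}4+D_kRy\le\frac{RMy}2.$$
Witnesses therefore carry at least half of the cluster's demand.

In the doubling sequence of counter values, the first value that is at least $4D_k$ is at most $\overline M_k$. A deterministic test selects every witness, so its counter never passes this value.

In the randomized version, tests have fixed durations, and clusters depend only on release times and predictions. So the sequence of tests that would run to their end in the absence of an alarm is fixed by the instance. Each such test with $M\ge4D_k$ misses all witnesses with probability at most $2^{-(k+2)}$, independently of the others.

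For an integer $i\ge1$, the event $M_k>2^{i-1}\overline M_k$ requires the first $i$ of these tests to miss. Hence
$$\mathbb E\big[(M_k/\overline M_k-1)_+\big]\le\sum_{i\ge1}2^i\cdot2^{-(k+2)i}\le2^{-k}.\qquad\square$$

*Proof for Theorem 4.4 and Remark 4.5.* By Lemma 4.2, only auditors with $k\le K+2$ can raise an alarm. In particular, the offsets have finitely many steps. Let
$$\theta=\theta_{\max\{k_0,K+2\}},\qquad W=\max\{W_k:T_k<\infty\},$$
with $W=0$ if there is no alarm.

Condition 1 of Lemma 3.3 holds by the choice of $\theta$. If $\beta_i$ drops at time $t$, its new value is at least $(t-r_i)/W_k$ for some $k$ with $T_k=t$. This is condition 2.

Next we find, for each job $J_j$, a time $t_0\in[r_j,\ r_j+Wp_j^*]$ with $\beta_j(t_0)\le p_j^*$.

**Case 1** ($p_j/p_j^*\le\theta_{k_0}$). Take $t_0=r_j$.

**Case 2** ($\theta_{k-1}<p_j/p_j^*\le\theta_k$ for some $k>k_0$). Take $t_0=\max\{r_j,T_k\}$. Lemma 4.2 gives $(T_k-r_j)/W_k\le p_j^*$, and we also have $p_j/\theta_k\le p_j^*$. Both requirements follow.

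Lemma 3.3, with extra speed $\epsilon/3$ and $\gamma=1$, now yields
$$\max_jS_j\le W+\frac6\epsilon\big(W+S^*(1+\ln(\theta\eta))\big).\tag{1}$$

If $k_0>2$, its minimality gives $\theta_{k_0-2}<R_{k_0}\le24Zk_0^2/\epsilon$. Hence $2^{k_0}=O(\log\frac1\epsilon)$. Also $2^K\le2\log\eta$. Therefore
$$1+\ln(\theta\eta)=O\big(\log\eta+\log\tfrac1\epsilon\big).$$

It remains to bound $W$. For $k_0<k\le K+2$, we have $D_k=O(S^*\log\eta)$ and $R_k=O(g(K)/\epsilon)$.

**Deterministic testers.** Here $W_k=5R_k^2M_k$, and $M_k=O(S^*\log\eta)$ by Lemma 4.3. Thus $W=O(\epsilon^{-2}g(K)^2S^*\log\eta)$.

**Randomized testers.** Here $W_k=\frac52R_kM_k$. The initial counter is $(k+2)R_k=O(K^3/\epsilon)=O(\epsilon^{-1}\log\eta)$. Since $S^*\ge1$, this gives $\overline M_k=O(\epsilon^{-1}S^*\log\eta)$. By Lemma 4.3,
$$\mathbb E\Big[\max_k\frac{M_k}{\overline M_k}\Big]\le1+\sum_{k\ge3}2^{-k}\le2.$$
Thus $\mathbb E[W]=O(\epsilon^{-2}g(K)S^*\log\eta)$.

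Substituting these bounds into (1) proves the theorem.

If $\eta=1$, there is no alarm, so $W=0$ and (1) gives the stated consistency. The $\mathsf{RR}$ component serves every unfinished job at rate at least $\epsilon/(3n)$, which gives the stated robustness. $\square$

## C MISSING PROOFS FOR SECTION 5

*Proof for Theorem 5.1.* Let $I$ consist of $n$ jobs released at time $0$, with $p_i=p_i^*=2^i$ for $1\le i\le n$. Let $x_i$ be the work that $J_i$ receives by time $1/s$. Then $\sum_ix_i\le1$, and no job completes by that time. Put $y_i=2\,\mathbb E[x_i]+2^{-i}$. We have $2^{-i}\le y_i\le\frac52$ and $\sum_iy_i\le3$.

Obtain $I_i$ from $I$ by changing the size of $J_i$ to $y_i$. The error of $I_i$ is at most $4^i$. If we run $J_i$ first and the others in increasing order of size, each other job $J_u$ completes by time $\frac52+2^{u+1}-2\le3\cdot2^u$. So the optimum for $I_i$ is at most $3$.

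By Markov's inequality, $x_i<y_i$ with probability at least $\frac12$. For those random choices, the runs on $I$ and $I_i$ agree until time $1/s$, and $J_i$ has stretch at least $1/(sy_i)$ in $I_i$. Hence $3f(4^i)\ge1/(2sy_i)$, and
$$\sum_{i=1}^n\frac1{f(4^i)}\le6s\sum_{i=1}^ny_i\le18s.$$
Letting $n\to\infty$ proves the first statement.

If $f(\eta)=C\log\eta\cdot g(\lfloor\log\log\eta\rfloor)$, then the terms with $2^{k-1}\le i<2^k$ sum to at least $1/(4Cg(k))$. This proves the second. $\square$

*Proof for Theorem 5.2.* Fix a deterministic algorithm with speed $s$, and fix any $A\ge1$. We construct an instance on which its ratio is at least $\frac{A^2}{288}\log\eta\cdot(\log\log\eta)^2$.

**Parameters.** For a large integer $m$ and $m\le h\le2^m$, define
$$b_h=\lceil Ah\log_2h\rceil,\qquad u_h=(h!)^4,\qquad \nu_h=\prod_{i=h}^{2^m}b_i,\qquad N_h=\nu_hu_h,$$
and let $\nu_{2^m+1}=1$. We choose $m$ so large that, for all these $h$,
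$$3s\le b_h\le h^2,\qquad \sum_{i=m}^{2^m}\frac1{b_i}>2s,\qquad b_hN_h\le2^{u_h}.\tag{2}$$
The first condition is clear for large $m$. The second holds because the sum is $\Omega(A^{-1}\log m)$. The third holds because $\log_2(b_hN_h)\le2m(2^m+1)+\log_2u_h$ and $u_h\ge(m!)^4$.

For $h>m$, we have $N_{h-1}/N_h=b_{h-1}/h^4\le1/b_h\le\frac12$. Therefore
$$\sum_{i=m}^{h-1}N_i\le\frac{2N_h}{b_h}=2\nu_{h+1}u_h.\tag{3}$$

**The first instance.** Group $h$ has $N_h$ jobs. For each integer $u\in(u_h,2u_h]$, exactly $\nu_h$ of them have prediction $2^u$. These exponent ranges are disjoint for different groups. The jobs of group $h$ are released, in any order, one at each of the times $0,\frac1{N_h},\dots,\frac{N_h-1}{N_h}$.

Let all predictions be exact, and run the algorithm until time $2$. It does at most $2s$ work, and by (2) no job completes. Also by (2), some group $h$ receives less than $1/b_h$ work. Fix this group.

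Call a job of group $h$ *heavy* if it has received at least $1/N_h$ work, and *light* otherwise. There are fewer than $N_h/b_h=\nu_{h+1}u_h$ heavy jobs. By averaging, some light job $J_v$ has received less than $1/(b_hN_h)$ work.

**The second instance.** Keep all release times and predictions, and change the sizes as follows.

- Job $J_v$ has size $1/(b_hN_h)$. Every other light job has size $1/N_h$.
- By (3), the heavy jobs and the jobs of groups below $h$ number at most $3\nu_{h+1}u_h$. Give them sizes $2^u$ with integer $u\in(u_h,2u_h]$, using each size at most $3\nu_{h+1}$ times.
- The groups above $h$ keep their sizes. Each of these sizes occurs at most $\nu_{h+1}$ times.

Every size exceeds the work that the job received by time $2$ in the first instance. The algorithm therefore behaves identically until time $2$. Job $J_v$ has response time at least $1$, so
$$S_v\ge b_hN_h=b_h^2\,\nu_{h+1}\,u_h.$$

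**The optimum.** Run each light job at its release. These jobs do not overlap, have stretch $1$, and finish by time $1$. From time $1$, run the remaining jobs in increasing order of size. A job of size $2^u$ completes by time
$$1+3\nu_{h+1}(2^{u+1}-2)\le6\nu_{h+1}2^u.$$
Thus $S^*\le6\nu_{h+1}$, and the algorithm's ratio is at least $b_h^2u_h/6$.

**The error.** Every changed job has its prediction in $[1,2^{2u_h}]$ and, by (2), its size in $[2^{-u_h},2^{2u_h}]$. Hence
$$\log\eta\le3u_h,\qquad \log\log\eta\le\log_2(3u_h)\le4h\log_2h\le\frac{4b_h}A.$$
The ratio is therefore at least
$$\frac{b_h^2u_h}6\ge\frac{A^2}{288}\,\log\eta\cdot(\log\log\eta)^2.$$
Job $J_v$ also shows that $\eta\ge2^{u_m}$, so these instances have arbitrarily large error. Since $A$ was arbitrary, the theorem follows. $\square$
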